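# An Ω(L/log L) iteration lower bound for a wide neighborhood interior-point algorithm on a fixed linear problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The wide neighborhood algorithm of Pirhaji, Mansouri and Zangiabadi reduces the duality gap of a semidefinite optimization problem by the factor $\exp(L)$ in $O(\sqrt nL)$ iterations. On a fixed linear problem with unique primal and dual solutions, it needs only $O(\log L)$ iterations. We show that, under its exact largest step rule, degeneracy can destroy almost all of this acceleration. For all parameters $0<\tau\le\beta\le 1/3$, we construct a linear problem with two dual variables and a starting point on the boundary of the neighborhood from which the algorithm takes $(\frac12+o(1))L/\log L$ iterations. This is optimal within a factor of two among runs on fixed linear problems whose normalized complementarity products have increments tending to zero. For the classical largest step algorithm with radius at most $1/2$, we prove an $O(\sqrt L)$ bound on every fixed, strictly feasible linear problem and show that it is attained. In particular, that algorithm is not quadratically convergent in general.

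**Keywords** Semidefinite optimization · Linear optimization · Interior-point methods · Wide neighborhood · Lower bounds

**Mathematics Subject Classification** 90C51 · 90C22 · 90C05

## 1 Introduction

Semidefinite optimization (SDO) contains linear optimization (LO) as the case of diagonal data. For both classes, primal–dual interior-point methods (IPMs) reduce the duality gap by the factor $\exp(L)$ in $O(\sqrt nL)$ iterations. On a fixed LO problem, the dependence on $L$ is usually far better. Ye et al. (1993) and Mehrotra (1993) proved that the predictor–corrector algorithm of Mizuno et al. (1993) converges quadratically without any nondegeneracy assumption, so that $O(\log L)$ iterations suffice. Monteiro and Tsuchiya (2005) obtained such a bound with constants depending only on the constraint matrix.

Largest step algorithms take one full Newton step per iteration, with the smallest target gap that the neighborhood allows. The superlinear convergence of the small neighborhood version was established by McShane (1994) and Bonnans and Gonzaga (1996). Gonzaga (1997) made it quadratically convergent by adding a safeguard, and showed that the usual arguments cannot give this rate for the original method. To our knowledge, the rate of the original method has remained undetermined.

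Ai (2004) developed neighborhood-following algorithms for LO, which have $O(\sqrt nL)$ complexity in a wide neighborhood and converge quadratically under a nondegeneracy assumption. Ai and Zhang (2005) gave a related predictor–corrector method that needs only strict complementarity for quadratic convergence, and Li and Terlaky (2010) carried the neighborhood over to SDO. Following the work of Feng et al. (2014) on second-order cones, Pirhaji et al. (2015) proposed a largest step algorithm for SDO in this neighborhood and proved the $O(\sqrt nL)$ bound.

The known lower bounds for LO, such as those of Todd and Ye (1996), Deza et al. (2008) and Allamigeon et al. (2018), use problems of growing dimension. Slow convergence on a fixed problem has been associated with a lack of strict complementarity (Monteiro and Wright 1994) or with the geometry of the semidefinite cone (Kojima et al. 1998). Neither cause is present in LO.

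The aim of this paper is to show that the factor $L$ in the bound of Pirhaji et al. is nevertheless almost unimprovable for LO. Let $K(L)$ be the number of iterations needed to reduce the gap by the factor $\exp(L)$. For the exact step rule and $L\to\infty$, we prove the following.

- For all $0<\tau\le\beta\le1/3$, the wide neighborhood algorithm has $K(L)\sim L/(2\log L)$ on some fixed LO problem with two dual variables, from a suitable starting point (Theorem 4.1). If the cost vector and the start may depend on $L$, the problem can be taken nondegenerate (Corollary 1).
- For every $n\ge3$, there is an LO problem with an open set of starting points from which $K(L)=\Theta(\sqrt{nL/(\beta\tau^2)})$ (Theorem 4.2).
- On any fixed LO problem, $K(L)\le(1+o(1))L/\log L$, provided that the increments of the normalized complementarity products tend to zero (Theorem 4.3).
- The small neighborhood algorithm with radius at most $1/2$ has $K(L)=O(\sqrt L)$ on every fixed LO problem, and this is attained with $n=3$ (Theorem 4.4).

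All problems are assumed strictly primal and dual feasible. We use an idea from Bonnans and Gonzaga (1996) and Gonzaga (1997): near the optimal face, the rescaled small variables take a full centering step, while the large variables take only a fraction of one. Our examples exploit points on the boundary of the neighborhood at which the first of these steps vanishes.

Section 2 describes the two algorithms. Section 3 introduces the test problems and studies the iteration near such points. The bounds are proved in Sect. 4, and Sect. 5 discusses their limits.

We use the following notation. The all-one vector is $e$ and $\|\cdot\|$ is the Euclidean norm. Products, quotients and the positive part $(\cdot)^+$ of vectors are taken componentwise. For $w>0$, we put $\langle \varphi,\psi\rangle_w=\sum_i w_i\varphi_i\psi_i$ and denote the associated norm by $\|\cdot\|_w$. A subscript $+$ refers to the next iterate. Logarithms are natural, and $\sim$ means that the ratio tends to one.

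## 2 Largest step interior-point methods for diagonal SDO problems

Let $(X,y,S)$ be a strictly feasible point of an SDO problem, let $\mu=\mathrm{Tr}(XS)/n$, and let $H$ be the product $XS$ symmetrized with the Nesterov–Todd scaling. The algorithm of Pirhaji et al. (2015) takes the full Newton step with right-hand side $tV-H$, where

$$V=H+(\tau\mu I-H)^+-\eta(H-\tau\mu I)^+ .$$

Here the positive part acts on eigenvalues, and $\eta$ is determined by $\mathrm{Tr}\,V=\mathrm{Tr}\,H$. If the data and the iterate are diagonal, then so are the scaling, $V$ and $\Delta S$, and hence also $\Delta X$. The algorithm then acts on the LO pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}. \tag{1}$$

We assume that $A$ has full row rank and that the set $\mathcal F^0$ of feasible points with $x,s>0$ is nonempty. For such a point, put $\mu=x^Ts/n$ and $w=xs/\mu$, so that $e^Tw=n$.

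We treat the wide and small neighborhood algorithms together. Each is specified by a deviation $d=d(w)$, a radius $r$ and a target $v$.

**Case (W)** (Pirhaji et al. 2015). For $0<\tau\le\beta\le\frac13$,

$$d=(\tau e-w)^+,\qquad r=\beta\tau,\qquad v=w+d-\eta(w-\tau e)^+,\qquad \eta=\frac{e^Td}{e^T(w-\tau e)^+}.$$

**Case (S)** (McShane 1994; Gonzaga 1997). For $0<\alpha\le\frac12$,

$$d=e-w,\qquad r=\alpha,\qquad v=e .$$

In both cases $e^Tv=n$, $d(v)=0$, and $v_i-w_i=d_i$ whenever $d_i\ne0$. The neighborhood is $\mathcal N=\{(x,y,s)\in\mathcal F^0:\|d\|\le r\}$, and the search direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu(tv-w). \tag{2}$$

The full step changes $\mu$ to $t\mu$. We call $t$ *admissible* if this step ends in $\mathcal N$.

**The largest step algorithm**

- **Input:** a point $(x^0,y^0,s^0)\in\mathcal N$. Set $k=0$.
- **Step 1:** Let $t_k$ be the infimum of those $t>0$ for which every number in $[t,1]$ is admissible.
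- **Step 2:** Take the full step (2) with $t=t_k$. If $t_k=0$, stop, since the new point is optimal. Otherwise increase $k$ and return to Step 1.

We call the two versions Algorithms W and S. Thus $K(L)$ is the first $k$ with $\mu_k\le\exp(-L)\mu_0$. Throughout, we put $\rho=v/w-e$. The next lemma is known, and we include its proof for completeness.

**Lemma 2.1** *At each point of $\mathcal N$, every $t\in[1-\frac12\sqrt{r/n},\,1]$ is admissible.*

*Proof* In case (S), $\|\rho\|_w^2\le\alpha^2/(1-\alpha)\le r$. In case (W), $\eta\le r/((1-\tau)\sqrt n)$, so $\|\rho\|_w^2\le r^2/((1-\beta)\tau)+n\eta^2\le r$. Since $\Delta x^T\Delta s=0$ and $\langle\rho,e\rangle_w=0$,

$$\|\Delta x\Delta s\|\le\tfrac\mu2\|t\rho-(1-t)e\|_w^2\le\tfrac\mu2\left(t^2r+\tfrac r4\right)\le t\mu r .$$

Hence $\|w_+-v\|\le r$, which gives $\|d_+\|\le r$. Since $\min_iv_i>r$, all products $x_is_i$ remain positive along the step, and therefore so do $x$ and $s$. □

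It follows that $\mu_k$ decreases at least geometrically. Moreover, if $t_k>0$, then its minimality forces $\|d^{k+1}\|=r$.

## 3 Test problems and search directions

For a vector $q\in\mathbb R^n$ with entries of both signs, consider the pair

$$\min\{0:\ e^Tx=n,\ q^Tx=0,\ x\ge0\},\qquad \max\{ny_1:\ y_1e+y_2q+s=0,\ s\ge0\}. \tag{$P_q$}$$

The dual optimizes a linear function over a planar cone. Its unique solution is the apex, at which all $n$ constraints are active. Every point of $\mathcal F^0$ has the form

$$s=\mu z,\qquad z=e+\sigma q,\qquad w=xz$$

for some $\sigma\in\mathbb R$. We call $p=(x,\sigma)$ its *state*. The states form an open subset of an affine space, and all derivatives are taken in that space. Define

$$G=\sum_i\frac{q_i^2x_i}{z_i},\qquad \delta=\frac1G\sum_i\frac{q_i(v_i-w_i)}{z_i},\qquad u=\frac{v-w-\delta qx}{z}. \tag{3}$$

**Lemma 3.1** *On $(P_q)$, the full step with parameter $t>0$ leads to the state $(x+tu,\ \sigma+\delta)$.*

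*Proof* By (3), $q^Tu=0$. Also $z^Tu=0$, and hence $e^Tu=0$. Substitution shows that $\Delta x=tu$ and $\Delta s=-(1-t)s+t\mu\delta q$ solve (2). Finally, $s+\Delta s=t\mu(z+\delta q)$. □

Thus the change in $\sigma$ does not depend on $t$, and the algorithm moves $x$ only as far as is needed to stay in $\mathcal N$. Put

$$F=\tfrac12\|d\|^2,\qquad \Gamma=\{p:\ F=\tfrac12r^2\},\qquad \theta=\frac1{r^2}\frac{\partial F}{\partial\sigma}=-\frac1{r^2}\sum_id_ix_iq_i .$$

A *rest point* is a state $p^*\in\Gamma$ with $\delta=0$ and $\theta>0$. In case (W), we also require $w_i\ne\tau$ for all $i$. All the functions above are analytic near a rest point.

For a function $\phi$ of the state, **$\phi'$ denotes its derivative along the vector field $U=(\theta u,1)$**, and $\phi''=(\phi')'$. On $\Gamma$ we have

$$\nabla_xF^Tu=-d^T(v-w-\delta qx)=-r^2+O(|\delta|). \tag{4}$$

Hence $\Gamma$ is a smooth hypersurface near a rest point $p^*$, and $F'(p^*)=0$.

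### 3.1 Technical results

We first describe one iteration near a rest point.

**Lemma 3.2** *Let $p\in\Gamma$ be sufficiently close to a rest point, with $\delta=\delta(p)>0$. Then the algorithm selects $t=\theta\delta+O(\delta^2)>0$, and*

$$p_+=p+\delta U(p)+O(\delta^2)\in\Gamma .$$

*In particular, every fixed smooth function $\phi$ satisfies*

$$\phi(p_+)=\phi(p)+\delta\phi'(p)+O(\delta^2). \tag{5}$$

*At such a point, $t$ and the next iterate are continuous under perturbations of the cost vector and of the iterate within $\mathcal N$.*

*Proof* Lemma 2.1 with $t=1$ gives $x+u>0$ and $z+\delta q>0$. By Lemma 3.1, a number $t\in(0,1]$ is therefore admissible exactly when

$$\Phi(t):=F(x+tu,\sigma+\delta)-\tfrac12r^2\le0 .$$

The new products are affine in $t$, so $\Phi$ is convex. Also $\Phi(1)\le0$. By (4), for small $t$,

$$\Phi(t)=r^2(\theta\delta-t)+O(\delta^2+t^2),\qquad \frac{d\Phi}{dt}=-r^2+O(\delta+t).$$

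Thus $\Phi$ has a zero $\bar t=\theta\delta+O(\delta^2)>0$ at which its slope is negative. By convexity, $\Phi>0$ on $[0,\bar t)$ and $\Phi<0$ on $(\bar t,1)$. The algorithm therefore selects $\bar t$, and the expansions follow.

The solution of (2) depends continuously on the iterate. So these strict inequalities persist, on compact subintervals of $(0,\bar t)$ and $(\bar t,1)$, under small perturbations. Values near $1$ are always admissible by Lemma 2.1. This proves continuity. □

The next two lemmas show how the derivatives of $\delta$ determine the rate.

**Lemma 3.3** *Let $p^*$ be a rest point with $\lambda^*=1+\delta'(p^*)\in(0,1)$. Let $J\subset(0,1)$ be a compact interval with $\lambda^*$ in its interior. Then there is a nonempty open subset of $\mathcal F^0$, contained in $\mathcal N$, such that every run starting there satisfies, for some $\lambda\in J$,*

$$\frac{t_{k+1}}{t_k}\to\lambda,\qquad K(L)\sim\sqrt{\frac{2L}{\log(1/\lambda)}} .$$

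*Proof* By (5), $\delta_+/\delta=1+\delta'+O(\delta)$. Choose a ball about $p^*$ in which this ratio belongs to $J$ whenever $p\in\Gamma$ and $\delta>0$. While an orbit starting at such a point remains in the ball, $\delta_k$ is positive and decreases geometrically, and the orbit has length $O(\delta_0)$. If it starts close enough to $p^*$, it therefore never leaves the ball, and it converges.

Consequently $t_{k+1}/t_k$ tends to some $\lambda\in J$. Then $\log(\mu_0/\mu_k)\sim\frac12k^2\log(1/\lambda)$, which gives the formula for $K(L)$.

Such starting states exist, because $U(p^*)$ is tangent to $\Gamma$ and $\delta'(p^*)\ne0$. By Lemma 3.2, all states with $F<r^2/2$ that are sufficiently near one of them are mapped to states of the same kind. These states, with arbitrary $\mu>0$, form the required open set. □

**Lemma 3.4** *Let $p^*$ be a rest point at which $\delta'=0$, $\delta''>0$, and the differentials of $F$ and $\delta$ are linearly independent. Then there is a run starting on $\Gamma$ whose states converge and for which $t_k=\Theta(k^{-2})$.*

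*Proof* We use a standard shooting argument. Put

$$a=\delta''(p^*),\qquad \omega=-\delta',\qquad R=a\delta/\omega^2 .$$

Consider $p\in\Gamma$ near $p^*$ with $\omega>0$ and $\frac14<R<\frac34$. Applying (5) to $\delta$ and $\omega$ gives $\delta_+=\delta(1-\omega+O(\omega^2))$ and

$$\omega_+=\omega-R\omega^2(1+\epsilon_1),\qquad R_+=R\bigl(1+\omega(2R-1+\epsilon_2)\bigr), \tag{6}$$

where $\epsilon_1,\epsilon_2\to0$ as $p\to p^*$. Fix a ball about $p^*$ in which $|\omega|,|\epsilon_1|,|\epsilon_2|<0.1$ for such states. There we have

$$\omega_+>0,\qquad \omega-\omega_+\ge0.9\,a\delta,\qquad |R_+-R|<0.05 . \tag{7}$$

Moreover, $R$ increases if $R>0.6$ and decreases if $R<0.4$.

At $p^*$, the vector $U$ annihilates the differentials of $F$ and $\delta$, but not that of $\omega$. Hence these three differentials are independent. For a small fixed $\omega_0>0$, we can thus choose a continuous arc of starting states on $\Gamma$, within distance $O(\omega_0)$ of $p^*$, on which $\omega=\omega_0$ and $R$ runs through $[0.3,0.7]$.

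As long as $R_k\in(\frac14,\frac34)$, an orbit starting on this arc has length $O(\sum_k\delta_k)=O(\omega_0)$ by (7). For small $\omega_0$, it therefore stays in the ball during that time.

Let $E_1$ consist of the points of the arc for which, for some $k$, the values $R_0,\dots,R_k$ lie in $(\frac14,\frac34)$ and $R_k>0.6$. Define $E_2$ in the same way with $R_k<0.4$. Both sets are nonempty and open in the arc. They are disjoint by the monotonicity noted after (7). Since the arc is connected, some point belongs to neither set. By (7), its orbit has $R_k\in[0.4,0.6]$ for all $k$.

Along this orbit, (6) shows that $1/\omega_{k+1}-1/\omega_k$ lies between two positive constants. Hence $\omega_k=\Theta(1/k)$ and $\delta_k=\Theta(k^{-2})$. Both assertions now follow from Lemma 3.2. □

To apply these lemmas in case (W), we need a more convenient expression for $\delta$. Consider states with $d\ne0$ and $w_i\ne\tau$ for all $i$, and put

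$$D=\{i:w_i<\tau\},\qquad \nu=\frac{1-\tau}\tau,\qquad \chi=-\frac qz,\qquad h=\frac{d^T\chi}{e^Td},\qquad f=\frac1n\sum_i\frac{q_i}{z_i}-\nu h .$$

**Lemma 3.5** *In case (W), we have $\delta=(n\tau\eta/G)f$ and*

$$\chi_i'=\chi_i^2,\qquad d_i'=(1-\theta\delta)\chi_iw_i-\theta d_i\quad(i\in D),\qquad \theta=\frac1{r^2}\sum_{i\in D}d_iw_i\chi_i. \tag{8}$$

*Furthermore, $h'=h_1+\delta h_2$, where $h_2$ is analytic and*

$$h_1=h^2+\frac{\tau}{e^Td}\sum_{i\in D}\chi_i(\chi_i-h). \tag{9}$$

*Proof* The identity $(w-\tau e)^+=w-\tau e+d$ gives

$$v-w=\eta\tau e+(1-\eta)d-\eta w,\qquad (1-\eta)e^Td=n\eta(1-\tau).$$

Inserting these in (3) and using $\sum_iq_iw_i/z_i=q^Tx=0$, we obtain the formula for $\delta$. Equations (8) follow from $z'=q$, $w'=\theta zu+qx$ and $qx=-\chi w$. Finally,

$$(e^Td)\,h'=\sum_{i\in D}d_i\chi_i^2+\sum_{i\in D}d_i'(\chi_i-h).$$

Substituting (8) and $w_i=\tau-d_i$, and using $\sum_id_i(\chi_i-h)=0$, gives (9). □

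Our last lemma concerns an arbitrary problem (1) and will be used for the upper bounds. It collects standard estimates (see Ye et al. 1993; Bonnans and Gonzaga 1996). Let $(B,N)$ be the optimal partition. Write $\xi=(x_B,s_N)$ and $\zeta=(s_B,x_N)$, so that $\xi\zeta=\mu w$, and put

$$\mathcal T=\{g\in\mathbb R^n:\ A_Bg_B=0,\ (0,g_N)\in\operatorname{range}A^T\}.$$

The implied constants below may depend on the problem and on the starting point.

**Lemma 3.6** *Along an infinite run of either algorithm, the entries of $\xi$ lie between two positive constants. At each iteration there are vectors $\varphi,\psi=O(1)$ such that*

$$\varphi+\psi=\rho,\qquad \langle\varphi,\psi\rangle_w=0,\qquad \langle\psi,g/\xi\rangle_w=0\ \ (g\in\mathcal T),\qquad \operatorname{dist}(\xi\varphi,\mathcal T)=O(\mu), \tag{10}$$

*and*

$$\xi_+=\xi(e+t\varphi)+O(\mu),\qquad \frac{\zeta_+}{\mu_+}=\frac\zeta\mu(e+\psi)+O(\mu/t). \tag{11}$$

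*In particular,*

$$w_+=w(e+t\varphi)(e+\psi)+O(\mu/t). \tag{12}$$

*Proof* The identity $x^Ts^0+s^Tx^0=n(\mu+\mu_0)$ bounds $\xi$ from above. For a strictly complementary solution, $x^Ts^*+s^Tx^*=n\mu$, so $\zeta=O(\mu)$. Since $w$ is bounded away from zero in $\mathcal N$, so is $\xi$.

Let $(\Delta\xi,\Delta\zeta)$ satisfy the first two equations of (2). Then $\Delta\zeta\perp\mathcal T$. Also, $\Delta\zeta=0$ implies $\Delta\xi\in\mathcal T$, so by linearity $\operatorname{dist}(\Delta\xi,\mathcal T)=O(\|\Delta\zeta\|)$. Subtracting an optimal solution from the iterate shows that $\zeta\perp\mathcal T$ as well.

Write the solution of (2) for $t=1$ as $(\xi\varphi,\zeta\psi)$. Then $\varphi+\psi=\rho$, and $\Delta x^T\Delta s=0$ gives $\langle\varphi,\psi\rangle_w=0$. Thus $\varphi,\psi=O(1)$, and (10) follows from the preceding paragraph.

Write the solution for $t=0$ as $(\xi\pi,-\zeta(e+\pi))$. In the same way, $\pi=O(1)$, $\zeta\pi\perp\mathcal T$, and $\xi\pi-g=O(\mu)$ for some $g\in\mathcal T$. Hence $\|\pi\|_w^2=\langle\pi,\pi-g/\xi\rangle_w$, which gives $\pi=O(\mu)$. The solution for general $t$ combines these two solutions with weights $t$ and $1-t$. This yields (11), and multiplication yields (12). □

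*Remark 1* If the primal and dual solutions are unique, then $\mathcal T=\{0\}$. Hence $\varphi=O(\mu)$ and $w_+=v+O(\mu/t)$. Since $\|d_+\|=r$, we get $t=O(\mu)$. This recovers quadratic convergence in the nondegenerate case (cf. Ai 2004), with $K(L)=O(\log L)$.

## 4 Convergence analysis

We begin by constructing a rest point of the slow type.

**Lemma 4.1** *In case (W), for every sufficiently large $n$ there is a rational vector $q\in\mathbb R^n$ without zero entries such that $(P_q)$ has a rest point satisfying the assumptions of Lemma 3.4.*

*Proof* We first allow real $q$ and construct a rest point with $\sigma=0$, so that $w=x$ and $\chi=-q$.

*The indices in $D$.* Put $\ell=3+\lceil8\beta/\tau\rceil$ and $\bar d=\beta\tau/\sqrt{1+1/\ell}$. Let $D=\{1,\dots,\ell+1\}$ and

$$q_1=-3,\quad x_1=\tau-\bar d;\qquad q_i=-1,\quad x_i=\tau-\bar d/\ell\quad(2\le i\le\ell+1).$$

Provided that all other $x_i$ exceed $\tau$, we have $\|d\|=r$, $\theta>0$ and $h=2$. By (9),

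$$h_1=4-\frac{\tau(\ell-3)}{2\bar d}<4-\frac4\tau=-4\nu .$$

Thus $M_1=\nu h$ and $M_2=-\nu h_1$ satisfy $M_2>M_1^2$. Neither number depends on $n$.

*The remaining entries of $q$.* Set $q_{\ell+2}=-M_1$. We choose the last $n_1=n-\ell-2$ entries so that

$$\frac1n\sum_iq_i=M_1,\qquad \frac1n\sum_iq_i^2=M_2. \tag{13}$$

These equations prescribe the mean $m_1$ and the variance $m_2$ of those entries. As $n\to\infty$, we have $m_1\to M_1>0$ and $m_2\to M_2-M_1^2>0$. Take one entry equal to $m_1+\sqrt{(n_1-1)m_2}$ and all the others equal to $m_1-\sqrt{m_2/(n_1-1)}$. Then (13) holds, no entry vanishes for large $n$, and

$$\frac1n\sum_iq_i^3\to\infty . \tag{14}$$

*The remaining entries of $x$.* Give the last $n_1$ entries a common value $\bar x$. The constraints of $(P_q)$ take the form

$$x_{\ell+2}+n_1\bar x=n+O(1),\qquad -M_1x_{\ell+2}+n_1m_1\bar x=O(1).$$

Their solution satisfies $\bar x\to\frac12$ and $x_{\ell+2}/n\to\frac12$. So these entries exceed $\tau$ for large $n$.

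*The derivatives.* We apply Lemma 3.5 at this state. The first equation of (13) gives $f=0$, so $\delta=0$ and $h'=h_1$. The second gives $f'=-M_2-\nu h_1=0$, so $\delta'=0$. Consequently $h''=h_1'$ and

$$f''=\frac2n\sum_iq_i^3-\nu h_1' .$$

By (8) and (9) with $\delta=0$, the value $h_1'$ depends only on the data indexed by $D$, and hence not on $n$. By (14), $f''>0$ for large $n$. Since $f=f'=0$, this gives $\delta''>0$.

Next, keep $\sigma=0$, decrease $d_1$ at unit rate, and increase $d_2,\dots,d_{\ell+1}$ at unit rate. Preserve the two linear constraints by varying $x_{\ell+2}$ and $x_{\ell+3}$. The derivative of $F$ in this direction is zero, while that of $h$ is $-(\ell+1)/(2\bar d)\ne0$. Hence the derivative of $\delta$ is nonzero. Since $\partial F/\partial\sigma>0$, the differentials of $F$ and $\delta$ are independent.

*Rational data.* As in Lemma 3.4, the differentials of $F$, $\delta$ and $\delta'$ are independent. By the implicit function theorem, the system

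$$e^Tx=n,\qquad q^Tx=0,\qquad F=\tfrac12r^2,\qquad \delta=0,\qquad \delta'=0$$

has a nearby solution $(x,\sigma)$ for every nearby $q$. The remaining conditions are open, so $q$ can be taken rational. □

We can now prove the main result.

**Theorem 4.1** *Let $0<\tau\le\beta\le\frac13$. For every sufficiently large $n$, there are a problem $(P_q)$ with rational data and a starting point on the boundary of $\mathcal N$ for which Algorithm W has $t_k=\Theta(k^{-2})$ and*

$$K(L)\sim\frac{L}{2\log L}\qquad(L\to\infty).$$

*The normalized products $w^k$ of this run converge.*

*Proof* Lemmas 4.1 and 3.4 give a run with convergent states and $t_k=\Theta(k^{-2})$. Therefore

$$\log(\mu_0/\mu_k)=\sum_{j<k}\log(1/t_j)=2k\log k+O(k).$$

Inverting this relation proves the theorem. □

The next corollary rules out a bound of the Monteiro–Tsuchiya type for Algorithm W, even on nondegenerate problems.

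**Corollary 1** *Fix $A$ and $b$ as in Theorem 4.1. For each $L$, there are a cost vector with unique primal and dual solutions and a starting point in $\mathcal N$ such that Algorithm W has $K(L)\ge(\frac12-o(1))L/\log L$.*

*Proof* Let $k=K(L)-1$ for the run of Theorem 4.1, so that $t_0\cdots t_{k-1}>\exp(-L)$. Decrease the initial value of $\sigma$ slightly to obtain $\|d\|<r$. Then replace the zero cost by a sufficiently small generic $c$, and $s^0$ by $s^0+c$. The new start lies in $\mathcal N$, and the strict inequality persists by Lemma 3.2.

For generic $c$, the primal solution is a unique vertex. Since no $q_i$ vanishes, this vertex has two positive entries. It is thus nondegenerate, and the dual solution is unique. □

The starting point in Theorem 4.1 is specially chosen. A weaker slowdown occurs on an open set.

**Theorem 4.2** *Let $0<\tau\le\beta\le\frac13$ and $n\ge3$. There is a problem $(P_q)$ with a nonempty open set of starting points from each of which Algorithm W has*

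$$K(L)\sim C\sqrt{\frac{nL}{\beta\tau^2}}\qquad(L\to\infty)$$

*for some $C\in[\frac12,3]$.*

*Proof* Recall that $\nu\ge2$. Put $Q=(n+1)\nu+1$ and

$$q_1=-1,\qquad q_2=-\nu,\qquad q_3=\dots=q_n=\frac{Q}{n-2}.$$

Take $\sigma=0$ and

$$x_1=(1-\beta)\tau,\qquad x_3=\dots=x_n=\frac{n\nu-(\nu-1)x_1}{2n\nu-\nu+1},\qquad x_2=\frac{Qx_3-x_1}{\nu}.$$

This vector is feasible, and $x_i\ge\frac12$ for $i\ge2$. Thus $D=\{1\}$, $\|d\|=r$, $\theta>0$ and $h=h'=1$. Since $e^Tq=n\nu$, Lemma 3.5 shows that this is a rest point with

$$1-\lambda^*=-\delta'=\frac{\tau\eta\,(\|q\|^2+n\nu)}{G}.$$

We have $\|q\|^2\ge n\nu^2\ge\max\{2n\nu,12\}$. Furthermore,

$$\tfrac13\|q\|^2\le\tfrac12(\|q\|^2-1)\le G\le nq_3^2\le3\|q\|^2,\qquad \frac{\beta\tau}n\le\eta\le\frac{3\beta\tau}{2n}.$$

It follows that

$$\frac{\beta\tau^2}{3n}\le1-\lambda^*\le\frac{27\beta\tau^2}{4n}\le\frac1{12}.$$

Hence $\log(1/\lambda^*)$ lies strictly between $\beta\tau^2/(4n)$ and $8\beta\tau^2/n$. Lemma 3.3 completes the proof. □

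We next show that a run of slower order than that of Theorem 4.1 would require persistent oscillation of the products.

**Theorem 4.3** *Consider an infinite run of Algorithm W on any problem (1), and suppose that $w^{k+1}-w^k\to0$. Then $\sum_kt_k<\infty$ and*

$$K(L)\le(1+o(1))\frac{L}{\log L}.$$

*Proof* Call an iteration *fast* if $t\le\sqrt\mu$ and *slow* otherwise. By Lemma 3.6, the function $\Psi=\sum_i\log\xi_i$ is bounded along the run. In a fast iteration, both $t$ and $|\Psi_+-\Psi|$ are $O(\sqrt\mu)$. These contributions are summable by Lemma 2.1.

Along the slow iterations, (12) and the hypothesis give $(e+t\varphi)(e+\psi)\to e$. By (11), the entries of $e+t\varphi$ eventually lie between positive constants. Hence $\psi=-t\varphi/(e+t\varphi)+o(1)$, and

$$0=\langle\varphi,\psi\rangle_w=-\sum_i\frac{w_it\varphi_i^2}{1+t\varphi_i}+o(1).$$

Thus $t\|\varphi\|^2\to0$, and therefore $t\varphi\to0$ and $\psi\to0$. It follows that

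$$\Psi_+-\Psi=t\,e^T\varphi+O(t^2\|\varphi\|^2+\mu)=t\,(e^T\rho+o(1)).$$

For $k\ge1$ we have $\|d\|=\beta\tau$, so

$$e^T\rho=\sum_i(v_i-w_i)\Bigl(\frac1{w_i}-\frac1\tau\Bigr)\ge\frac{\|d\|^2}{\tau^2}=\beta^2 .$$

Here the terms with $w_i\ge\tau$ are products of two nonpositive numbers. Every sufficiently late slow iteration therefore increases $\Psi$ by at least $\beta^2t/2$. Since $\Psi$ is bounded, $C=\sum_kt_k$ is finite.

The arithmetic–geometric mean inequality now gives $\mu_k/\mu_0\le(C/k)^k$, which implies the bound on $K(L)$. □

For the small neighborhood, the worst rate can be determined without such a hypothesis.

**Theorem 4.4** *Let $0<\alpha\le\frac12$.*

1. *For every problem (1) and every starting point in $\mathcal N$, Algorithm S has $K(L)=O(\sqrt L)$. The constant may depend on the problem, the start and $\alpha$.*
2. *On $(P_q)$ with $q=(-3,1,2)^T$, there is a nonempty open set of starting points from which $K(L)=\Theta(\sqrt L)$. For these runs, $\mu_k$ has no order of convergence greater than one.*

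*Proof* (1) We may assume that the run is infinite. Since $e^Tw=n$ and $\|e-w\|\le\alpha$, we have

$$w_i\ge\gamma:=1-\alpha\sqrt{1-1/n}>\alpha .$$

Define fast and slow iterations as before, and consider a slow iteration with $k\ge1$. Substituting $\varphi=\rho-\psi$ in (12) gives

$$e-w_+=(1-t)(e-w)+O(\|\psi\|+\sqrt\mu).$$

Both $e-w$ and $e-w_+$ have norm $\alpha$. Hence

$$t=O(\|\psi\|+\sqrt\mu). \tag{15}$$

By (10), we can choose $g\in\mathcal T$ with $g=(1-t)\xi\varphi+O(\mu)$. Applying (10) at the next iterate gives

$$\|\psi_+\|_{w_+}^2=\langle\psi_+,\ \rho_+-g/\xi_+\rangle_{w_+}.$$

On the other hand, (11) and $w(e+\varphi+\psi)=e$ imply

$$w_+\Bigl(\rho_+-\frac g{\xi_+}\Bigr)=e-(\xi_++g)\frac{\zeta_+}{\mu_+}=-w\varphi\psi+O(\sqrt\mu).$$

Since $\|w\varphi\psi\|\le\|\varphi\|_w\|\psi\|_w$ and $\|\varphi\|_w\le\|\rho\|_w\le\alpha/\sqrt\gamma$, we conclude that

$$\|\psi_+\|_{w_+}\le\frac\alpha\gamma\|\psi\|_w+O(\sqrt\mu). \tag{16}$$

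Discard finitely many iterations so that $k\ge1$ and $\Lambda=\log(1/\mu)\ge1$. By (15), (16) and the geometric decrease of $\mu$, there are constants $C$ and $\lambda<1$ such that the $j$th iteration in any block of consecutive slow iterations has $t\le C\lambda^j$. A block that ends at the value $\Lambda$ therefore has length $O(\sqrt\Lambda)$.

A fast iteration multiplies $\Lambda$ by at least $3/2$. Before the required accuracy is reached, there are thus $O(\log L)$ fast iterations. The lengths of the slow blocks between them are bounded by the terms of a geometric series with sum $O(\sqrt L)$. This proves the first assertion.

(2) Put $\kappa=\alpha/\sqrt{42}$, $x=e+\kappa(1,-5,4)^T$ and $\sigma=0$. This is a state on $\Gamma$. In case (S), formula (3) reads $G\delta=\sum_iq_i/z_i$. At this state we obtain

$$\delta=0,\qquad r^2\theta=54\kappa^2>0,\qquad G=14+20\kappa,\qquad 1+\delta'=\frac{20\kappa}{14+20\kappa}\in(0,1).$$

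Lemma 3.3 applies. It gives $\log(1/\mu_k)=\Theta(k^2)$, whereas any order greater than one would force exponential growth of $\log(1/\mu_k)$. □

## 5 Concluding remarks

The dependence on $L$ in the $O(\sqrt nL)$ bound of Pirhaji et al. (2015) cannot be improved by more than a factor of order $\log L$, even on one diagonal, strictly complementary problem with two dual variables. In this respect the wide neighborhood has a cost. Its largest step algorithm can need order $L/\log L$ iterations on a fixed LO problem, whereas the worst order for the small neighborhood is exactly $\sqrt L$.

Our lower bounds concern the exact step rule and starting points on or near the boundary of the neighborhood. They make no claim about centered starts, about the approximate bisection rule that Pirhaji et al. also allow, or about the factor $\sqrt n$ at fixed accuracy. We do not know whether the hypothesis of Theorem 4.3 can be removed. In particular, it remains open whether Algorithm W can converge only linearly on a fixed LO problem.

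## References

Ai W (2004) Neighborhood-following algorithms for linear programming. Sci China Ser A 47:812–820

Ai W, Zhang S (2005) An $O(\sqrt nL)$ iteration primal–dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J Optim 16:400–417

Allamigeon X, Benchimol P, Gaubert S, Joswig M (2018) Log-barrier interior point methods are not strongly polynomial. SIAM J Appl Algebra Geom 2:140–178

Bonnans JF, Gonzaga CC (1996) Convergence of interior point algorithms for the monotone linear complementarity problem. Math Oper Res 21:1–25

Deza A, Nematollahi E, Terlaky T (2008) How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math Program 113:1–14

Feng Z, Fang L, He G (2014) An $O(\sqrt nL)$ iteration primal–dual path-following method, based on wide neighbourhood and large update, for second-order cone programming. Optimization 63:679–691

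Gonzaga CC (1997) The largest step path following algorithm for monotone linear complementarity problems. Math Program 76:309–332

Kojima M, Shida M, Shindoh S (1998) Local convergence of predictor–corrector infeasible-interior-point algorithms for SDPs and SDLCPs. Math Program 80:129–160

Li Y, Terlaky T (2010) A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon})$ iteration complexity. SIAM J Optim 20:2853–2875

McShane KA (1994) Superlinearly convergent $O(\sqrt nL)$-iteration interior-point algorithms for linear programming and the monotone linear complementarity problem. SIAM J Optim 4:247–261

Mehrotra S (1993) Quadratic convergence in a primal–dual method. Math Oper Res 18:741–751

Mizuno S, Todd MJ, Ye Y (1993) On adaptive-step primal–dual interior-point algorithms for linear programming. Math Oper Res 18:964–981

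Monteiro RDC, Tsuchiya T (2005) A new iteration-complexity bound for the MTY predictor–corrector algorithm. SIAM J Optim 15:319–347

Monteiro RDC, Wright SJ (1994) Local convergence of interior-point algorithms for degenerate monotone LCP. Comput Optim Appl 3:131–155

Pirhaji M, Mansouri H, Zangiabadi M (2015) An $O(\sqrt nL)$ wide neighborhood interior-point algorithm for semidefinite optimization. Comput Appl Math, published online 18 March 2015

Todd MJ, Ye Y (1996) A lower bound on the number of iterations of long-step primal–dual linear programming algorithms. Ann Oper Res 62:233–252

Ye Y, Güler O, Tapia RA, Zhang Y (1993) A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming. Math Program 59:151–162
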